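# ON THE WORST-CASE NUMBER OF CONJUGATE GRADIENT ITERATIONS WITH SSOR PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For second-order elliptic difference equations with smooth coefficients, the conjugate gradient method with SSOR preconditioning is known to need $O(h^{-1/2}\ln 1/\varepsilon)$ iterations. We show that this order in $\varepsilon$ can be improved, and we find the limit of the improvement. For Dirichlet problems in $d\ge2$ dimensions with a scalar Lipschitz coefficient, the best relaxation parameter gives the order $h^{-1/2}(\ln 1/\varepsilon)^{1-1/(2d)}$. For a class of plane problems with straight lines of discontinuity it gives $h^{-3/4}(\ln 1/\varepsilon)^{1/2}$. Upper and lower bounds agreeing within a constant factor are proved for every relaxation parameter in $[1,2]$. The results concern the natural ordering and exact arithmetic. The lower bounds refer to the worst region and starting vector, and hold when $\ln 1/\varepsilon$ lies between a constant and $h^{-1/3}$.

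## CONTENTS

1. Introduction
2. The difference problem and the classical estimates
3. Acceleration processes on a discrete spectrum
4. The eigenvalues of the preconditioned matrix
5. A separable elliptic problem
6. On the necessary number of iterations
7. A comparison with Chebyshev acceleration

References

## 1. INTRODUCTION

The sparse systems produced by elliptic difference schemes can be solved with very little storage by combining symmetric successive over-relaxation (SSOR) with conjugate gradients. Each iteration costs a few operations per unknown, so the efficiency of the method is decided by the number of iterations.

Axelsson [1] bounded this number through the spectral condition number $\kappa$ of the preconditioned matrix. With mesh width $h$ and a suitable relaxation parameter $\omega$, he obtained $\kappa=O(h^{-1})$ for smooth coefficients and $\kappa=O(h^{-3/2})$ for a plane problem with discontinuous coefficients. A relative error $\varepsilon$ is then reached in $O(h^{-1/2}\ln 1/\varepsilon)$ and $O(h^{-3/4}\ln 1/\varepsilon)$ iterations, respectively.

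These are the bounds of the Chebyshev method, and two observations in [1] suggest that conjugate gradients may do better. A limited number of large eigenvalues costs the method little, and in the reported experiment the iteration count varied only slightly with $\omega$. On the other hand, a lower bound for $\kappa$ gives no lower bound for conjugate gradients, because the eigenvalues might be clustered.

Our purpose is to determine the worst-case order of the iteration count as a function of $h$, $\omega$ and $\varepsilon$ together. The problem classes and the range of $\varepsilon$ are specified in Section 2, and arithmetic is exact throughout. The main conclusions are these.

i) The powers of $h$ in the two bounds above cannot be reduced by any $\omega\in[1,2]$. The powers of $\ln 1/\varepsilon$ can, to exactly $1-1/(2d)$ and $1/2$.

ii) For smooth plane problems the optimal order is attained on a whole interval of parameters, which includes $\omega=2$ and widens as $\varepsilon$ decreases. This is an asymptotic counterpart of the insensitivity seen in [1].

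iii) In three or more dimensions the best parameter depends on $\varepsilon$. Choosing $\omega$ to minimize $\kappa$ can lose an unbounded factor.

iv) For discontinuous coefficients and $\omega=2/(1+h)$, the worst-case count at a fixed small tolerance is of order $h^{-7/8}$, against $h^{-1}$ for Chebyshev acceleration.

The upper bounds come from counting eigenvalues at both ends of the spectrum. For the lower bounds we construct regions on which the SSOR pencil separates. Their widths are chosen so that the transverse frequencies run through the Farey fractions, which keeps enough eigenvalues apart for all $\omega$ at once.

## 2. THE DIFFERENCE PROBLEM AND THE CLASSICAL ESTIMATES

Let $n=1/h$ be an integer, and measure lengths in mesh units. Let $\Omega$ be any non-empty subset of $\{1,\dots,n\}^d$, $d\ge2$. Vectors on $\Omega$ are extended by zero, and

$$(Ax)_\alpha=\sum_{|\alpha'-\alpha|=1}a_{\alpha\alpha'}(x_\alpha-x_{\alpha'}),\qquad \alpha\in\Omega,$$

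where $1\le a_{\alpha\alpha'}=a_{\alpha'\alpha}\le\chi$ and $\chi\ge2$ is fixed. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\chi$.

Call $\alpha\in\Omega$ *regular* if the $2d$ coefficients at $\alpha$ differ from each other by at most $\chi h$. We consider two kinds of problem.

- **Class $\mathcal S_d$.** All points are regular. For suitable $\chi$ this includes the usual scheme for $-\operatorname{div}(a\nabla u)=f$ with a scalar Lipschitz coefficient $a\ge 1$.
- **Class $\mathcal D$.** Here $d=2$, and the points which are not regular lie in $\Gamma=\Gamma_1\cup\Gamma_2$. Each strip $\Gamma_i$ consists of the points of $\Omega$ within distance 2 of a line whose normal has non-negative components. This includes the scheme with two lines of discontinuity in [1, Section 5].

Order the points lexicographically and split $A=D+L+U$ into its diagonal, lower and upper parts. Apart from an irrelevant scalar factor, the SSOR matrix is

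$$C=(\omega^{-1}D+L)D^{-1}(\omega^{-1}D+U).$$

It is positive definite also for $\omega=2$. Using the parameter $\zeta$ of [1], we write

$$\omega=\frac{2}{1+\zeta h},\quad 0\le\zeta\le n,\qquad \delta=\frac{\zeta h}{2},\qquad \beta=\frac1\omega=\frac12+\delta,\qquad \Lambda=\ln\frac1\varepsilon .$$

Let $\mu_1\le\mu_2\le\dots$ be the eigenvalues of $C^{-1}A$. Let $p$ be the least number of preconditioned conjugate gradient iterations which reduces the energy norm of every initial error by the factor $\varepsilon$. By a theorem of Greenbaum [2], the worst reduction after $k$ iterations equals $\min_Q\max_j|Q(\mu_j)|$, the minimum being over polynomials of degree at most $k$ with $Q(0)=1$. Hence

$$p=\min\{\deg Q:\ Q(0)=1,\ \max_j|Q(\mu_j)|\le\varepsilon\}.\tag{1}$$

A lower bound for $p$ therefore applies to every polynomial acceleration of SSOR.

The SSOR method goes back to Sheldon [3] and was analysed by Habetler and Wachspress [4]. The estimate $p\lesssim\sqrt\kappa\,\Lambda$ used in [1] became the standard one; see Axelsson and Barker [5]. The influence of individual eigenvalues was studied by Axelsson and Lindskog [6] and by van der Sluis and van der Vorst [7]. Chan and Elman [8] obtained the eigenvalues of a periodic analogue of the SSOR problem by Fourier analysis.

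Beckermann and Kuijlaars [9] later described superlinear convergence through a limiting eigenvalue distribution, with the number of iterations proportional to the order of the matrix. Here the number of iterations is a vanishing fraction of that order. Beckermann and Helart [10] gave upper bounds for a single matrix whose small eigenvalues are controlled by a given distribution. Spielman and Woo [11] improved on the condition number bound for tree preconditioners by counting large eigenvalues with a trace. Our upper bounds use the ideas of [6], [10] and [11]. We know of no earlier determination of the order of $p$ for SSOR.

Define

$$\Phi=\begin{cases}(n\Lambda)^{1/2}\,(\zeta+\Lambda^{1/2})^{1/2}&\text{for }\mathcal S_2,\\[3pt] n^{1/2}\,(\Lambda+\zeta\Lambda^{1-1/d})\,(1+\zeta)^{-1/2}&\text{for }\mathcal S_d,\ d\ge3,\\[3pt] (n\Lambda)^{1/2}\,(\xi+n/\xi)^{1/2},\quad \xi=\zeta+(n\Lambda)^{1/4},&\text{for }\mathcal D.\end{cases}\tag{2}$$

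**Theorem.**

*(a) If $1\le\Lambda\le n$ and $0\le\zeta\le n$, then $p\lesssim\Phi$ for every problem in each of these classes.*

*(b) There is a constant $\Lambda_0$ with the following property. If $\Lambda_0\le\Lambda\le n^{1/3}$, then each class contains a problem, depending on $n$ and $\Lambda$ but not on $\zeta$, for which $p\gtrsim\Phi$ for all $\zeta\in[0,n]$. In $\mathcal S_d$ its coefficients are all equal to 1. In $\mathcal D$ they equal 1 and 2 on the two sides of one line.*

Part (a) is proved in Section 4 and part (b) in Section 6.

## 3. ACCELERATION PROCESSES ON A DISCRETE SPECTRUM

We first give an upper estimate for (1). It is a simple form of the known estimates for outlying eigenvalues [1, 6, 10].

Put $m=\lceil\Lambda\rceil$, and suppose that $0<\mu_*\le t$ are such that

i) $\mu_j\ge\mu_*\min(1,j/m)$ for all $j$,

ii) at most $k$ eigenvalues exceed $t$.

Let $r=\lceil e\sqrt{t/\mu_*}\,\rceil$ and

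$$R(t\sin^2\vartheta)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2 .$$

This defines a polynomial of degree $r-1$ with $R(0)=1$ and $0\le R(\lambda)\le e^{-2}\mu_*/\lambda$ on $(0,t]$. Take

$$Q(\lambda)=R(\lambda)^m\prod_{\mu_j<\mu_*}(1-\lambda/\mu_j)\prod_{\mu_j>t}(1-\lambda/\mu_j).$$

The first product has $i<m$ factors. On $[\mu_*,t]$ its modulus is at most $(\lambda/\mu_*)^i m^i/i!\le(e\lambda/\mu_*)^m$, and the second product is at most 1 there. So $|Q|\le e^{-m}$ on the spectrum, and for $\Lambda\ge1$

$$p\lesssim k+\Lambda\sqrt{t/\mu_*}.\tag{3}$$

For lower estimates we need separated eigenvalues. Let $\Sigma=\{\sqrt{\mu_j}\}$ and let $M$ be a positive integer. We call $\Sigma$ **$(M,H,X)$-rich** if every closed interval of length $H/2$ in $[H,X]$ contains $5M$ points of $\Sigma$ at mutual distances at least $\gamma H/M$. The constant $\gamma\in(0,\frac12]$ will depend only on $d$.

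Two operations preserve richness, each at the cost of halving $\gamma$:

- *Thinning* replaces $M$ by a smaller positive integer $M'$. Keep every $\lfloor M/M'\rfloor$-th point.
- *Coarsening* replaces $(M,H)$ by $(rM,2rH)$, with $r$ a positive integer. Use alternate subintervals of length $H/2$.

We shall prove the following two statements.

*There is a constant $c_1=c_1(\gamma)$ such that, if $\Sigma$ is $(M,H,X)$-rich with $X\ge2H$ and $\Lambda\ge c_1M$, then*

$$p\ge MX/H.\tag{4}$$

*If in addition $\Sigma$ is $(M',H',X')$-rich with $H'\lesssim X$ and $M'/H'\gtrsim M/H$, then*

$$p\gtrsim MX'/H.\tag{5}$$

As in [2], we use Lagrange interpolation. For $S\subset\Sigma$ put

$$\Pi_S(x)=\prod_{y\in S,\ y\ne x}|1-x^2/y^2| .$$

If $\deg Q<|S|$, interpolation at the points $x^2$ gives $|Q(0)|\le\sum_{x\in S}|Q(x^2)|/\Pi_S(x)$. Thus

$$\sum_{x\in S}\Pi_S(x)^{-1}<e^\Lambda\quad\Longrightarrow\quad p\ge|S|.\tag{6}$$

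To construct $S$, rescale so that $H=1$. Put $J=\lfloor X\rfloor-1$ and $I_k=[k,k+\frac12]$ for $1\le k\le J$. From the points given by richness, choose $M$ in each $I_k$ and $4M$ extra ones in $I_1$. Then $|S|=M(J+4)>MX$, and all mutual distances are at least $\gamma/M$. Fix $x\in S\cap I_j$. We divide the factors of $\Pi_S(x)$ into three groups.

*Points in $I_k$ with $|k-j|\le1$.* There are at most $7M$ of these, and at most $3M$ if $j\ge3$. Each factor is at least $|y-x|/y\ge|y-x|/(3j)$. For the $i$ nearest points on one side of $x$, the product of the distances is at least $\gamma^i\,i!/M^i\ge\gamma^ie^{-M}$. This group therefore contributes at least $e^{-O(M)}j^{-3M}$.

*Points in $I_k$ with $|k-j|\ge2$, other than the extra ones.* Arrange them in $M$ sequences, each with one point in every such interval. We use the identities

$$\prod_{i=1}^{j-1}\Big(\frac{j^2}{i^2}-1\Big)=\frac12\binom{2j}{j},\qquad \prod_{k>j}\Big(1-\frac{j^2}{k^2}\Big)=\binom{2j}{j}^{-1}.$$

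In one sequence the points below $x$ contribute at least

$$\prod_{i=2}^{j-1}\Big(\frac{j^2}{i^2}-1\Big)\ge\frac1{2j^2}\binom{2j}{j}.$$

Since $\sum_{k\ge J+2}k^{-2}\ge1/(J+2)$, the points above $x$ contribute at least

$$\prod_{k=j+2}^{J+1}\Big(1-\frac{(j+1)^2}{k^2}\Big)\ge\binom{2j+2}{j+1}^{-1}\exp\frac{(j+1)^2}{J+2}\ge\frac14\binom{2j}{j}^{-1}\exp\frac{x^2}{2X}.$$

This group therefore contributes at least $(8j^2)^{-M}\exp(Mx^2/2X)$.

*The extra points, when $j\ge3$.* Each factor is at least $j^2/4-1\ge j^2/8$, so this group contributes at least $(j^2/8)^{4M}$.

For $j\ge3$ the powers of $j$ combine to $j^{3M}\ge x^2/4$. For $j\le2$ they are absorbed in $e^{-O(M)}$. Restoring $H$ and writing $\sigma=M/H$, we have $S\subset[H,X]$ and

$$|S|>\sigma X,\qquad \sum_{y\in S}y^{-2}\le\frac{6M}{H^2},\qquad \Pi_S(x)\ge e^{-c_0M}\frac{x^2}{H^2}\exp\frac{\sigma x^2}{2X}\quad(x\in S).\tag{7}$$

We take $c_0$ large enough to serve also for $\gamma/4$. The sum in (6) is now at most $6Me^{c_0M}$, which proves (4).

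To prove (5), coarsen the second triple so that $2X\le H'\lesssim X$. Then $M'\gtrsim\sigma X$. If now $X'<2H'$, then (5) follows from (4). Otherwise put $\tau=\min\{1/6,1/(c_0+1)\}$ and thin the second triple so that

$$\sigma X\lesssim M'\le1+\tau\sigma X.$$

Construct $S'$ from this triple as above. For $x\in S$ and $y\in S'$ we have $x/y\le\frac12$, so by (7)

$$\Pi_{S'}(x)\ge\exp(-12M'x^2/H'^2)\ge\exp\Big(-3-\frac{\sigma x^2}{2X}\Big).$$

For $x\in S'$ every factor of $\Pi_S(x)$ is at least 3. Consequently

$$\sum_{x\in S\cup S'}\Pi_{S\cup S'}(x)^{-1}\le6e^3Me^{c_0M}+3^{-\sigma X}\,6M'e^{c_0M'}\le6e^3Me^{c_0M}+6e^{c_0+1}.$$

For large enough $c_1$, (6) gives $p\ge|S'|>M'X'/H'\gtrsim\sigma X'$. This is (5).

## 4. THE EIGENVALUES OF THE PRECONDITIONED MATRIX

Put $F=\frac12D+U$. Then $F+F^T=A$, and the identity in [1, Eq. (5)] takes the form

$$C=\delta^2D+\delta A+F^TD^{-1}F.\tag{8}$$

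**The small eigenvalues.** We have

$$(Fx)_\alpha=\sum_{i=1}^d a_{\alpha,\alpha+e_i}(x_\alpha-x_{\alpha+e_i})+r_\alpha x_\alpha,\qquad r_\alpha=\frac12\sum_{i=1}^d(a_{\alpha,\alpha-e_i}-a_{\alpha,\alpha+e_i}).$$

Here $|r_\alpha|\lesssim h$ at regular points, and $|r_\alpha|\lesssim1$ everywhere. By (8) and Friedrichs' inequality $\|x\|^2\lesssim n^2(Ax,x)$,

$$(Cx,x)\lesssim(Ax,x)+\delta^2\|x\|^2+\big[\,\|x\|_\Gamma^2\,\big].$$

Terms in square brackets occur only for the class $\mathcal D$, and $\|x\|_\Gamma$ is the Euclidean norm over $\Gamma$.

Divide the lattice into cubes of side $b\le n$. If $x$ has mean zero on each cube, Poincaré's inequality gives $\|x\|^2\lesssim b^2(Ax,x)$. This imposes $O((n/b)^d)$ linear conditions.

Each strip $\Gamma_i$ meets the mesh lines of one of the two directions in at most six points per line. On a segment of $b$ points,

$$\max x_\alpha^2\lesssim b^{-1}\sum x_\alpha^2+b\sum(x_\alpha-x_{\alpha'})^2,$$

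where the last sum is over neighbours on the segment. Hence $\|x\|_\Gamma^2\lesssim b(Ax,x)$ if $x$ has mean zero on each square of side $b$ that meets $\Gamma$. This imposes $O(n/b)$ conditions, and for $b=1$ it makes $x$ vanish on $\Gamma$. With no conditions we still have $\|x\|_\Gamma^2\lesssim n(Ax,x)$.

Given $j$, use the sides $\lceil c\,nj^{-1/d}\rceil$ and $\lceil c\,n/j\rceil$ in these two estimates, with $c$ so large that fewer than $j$ conditions are imposed in all. For bounded $j$, impose none. The Courant–Fischer theorem gives

$$\mu_j^{-1}\lesssim1+\zeta^2j^{-2/d}+[\,n/j\,].\tag{9}$$

Since $2/d\le1$, hypothesis i) of Section 3 holds with some $\mu_*\le1$ satisfying

$$\mu_*^{-1}\lesssim1+\zeta^2\Lambda^{-2/d}+[\,n/\Lambda\,].\tag{10}$$

**The large eigenvalues.** Let $P=-2D^{-1}U$, so that $D^{-1}F=\frac12(I-P)$. Its non-zero entries are $P_{\alpha,\alpha+e_i}=2a_{\alpha,\alpha+e_i}/D_\alpha$. They are at most 2, and at most $(1+\chi h)/d$ if $\alpha$ is regular.

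Let $x$ lie in the span of the eigenvectors with $\mu_j\ge t$, and write $\|x\|_D^2=(Dx,x)$. By (8),

$$\|D^{-1}Fx\|_D^2\le(Cx,x)\le t^{-1}(Ax,x)=2t^{-1}(Fx,x).$$

The Cauchy–Schwarz inequality then gives

$$\|(I-P)x\|_D\le4t^{-1}\|x\|_D.\tag{11}$$

In $\mathcal S_d$ the row and column sums of $P$ are at most $1+\chi h$, and $P^{dn}=0$. Thus $\|(I-P)^{-1}\|\lesssim n$, and (11) forces $t\lesssim n$ unless $x=0$. Since also $C\ge\delta A$,

$$\mu_{\max}\le 2n/\zeta\ \text{ in all classes},\qquad \mu_{\max}\lesssim n/(1+\zeta)\ \text{ in }\mathcal S_d.\tag{12}$$

We next show that, in $\mathcal S_2$ and $\mathcal D$,

$$\#\{j:\mu_j\ge t\}\lesssim n^2t^{-3/2},\qquad t\ge1.\tag{13}$$

Let $G=((1+t^{-1})I-P)^{-1}$. By (11), $G$ has at least $\#\{j:\mu_j\ge t\}$ singular values which are $\gtrsim t$. Comparing with the Frobenius norm, it suffices to show that each row of $G$ has squared norm $O(t^{1/2})$.

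Expand $G=\sum_k(1+t^{-1})^{-k-1}P^k$ as a sum over paths with steps $e_1,e_2$. The *weight* of a path is the product of the corresponding entries of $P$. A path has $k\le2n$ steps, so its weight is $O(2^{-k})$ if all its intermediate points are regular. In $\mathcal S_2$ each row of $G$ is therefore bounded by a constant times a translate of

$$G_0(i,k-i)=(1+t^{-1})^{-k}2^{-k}\binom ki,\qquad 0\le i\le k.$$

This function satisfies

$$\|G_0\|^2=\sum_k(1+t^{-1})^{-2k}4^{-k}\binom{2k}{k}\lesssim t^{1/2}.$$

In $\mathcal D$, split each path that meets $\Gamma$ at its last point in $\Gamma$. By the triangle inequality, row $\alpha$ has norm $\lesssim(1+Z)\|G_0\|$, where $Z$ is the total weight of the paths from $\alpha$ which end in $\Gamma$. To see that $Z\lesssim1$, consider two kinds of path from a given point.

The first kind has at least one step, ends in $\Gamma$, and has no intermediate point in $\Gamma$. No such path is a proper initial part of another, so the numbers $2^{-k}$ add up to at most 1. The total weight is $O(1)$.

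The second kind stays in one strip. By symmetry assume that the first component of the unit normal is at least $1/\sqrt2$. The path then has at most five steps $e_1$. Consider a run of $k$ steps $e_2$ along edges with coefficients $a_1,\dots,a_k$, and let $a_0$ belong to the preceding edge of that mesh line. At the start of step $i$,

$$D_\alpha\ge a_{i-1}+a_i+2\ge2(1+\chi^{-1})\sqrt{a_{i-1}a_i}.$$

The weight of the run is thus at most $\sqrt\chi\,(1+\chi^{-1})^{-k}$. There are at most six runs, so the total weight is again $O(1)$.

Because the normals have non-negative components, a path never returns to a strip it has left. Every path counted in $Z$ is therefore composed of at most two pieces of each kind. Hence $Z\lesssim1$, and (13) is proved.

**Proof of part (a).** In $\mathcal S_d$, use (3), (10) and (12) with $k=0$ and $t\asymp n/(1+\zeta)$, $t\ge1$. This gives

$$p\lesssim n^{1/2}(\Lambda+\zeta\Lambda^{1-1/d})(1+\zeta)^{-1/2}.\tag{14}$$

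This is the assertion for $d\ge3$, and for $d=2$ when $\zeta\ge\Lambda^{1/2}$. For $d=2$ and $\zeta\le\Lambda^{1/2}$, take $t=n\Lambda^{-1/2}$. By (10) and (13), both terms of (3) are $O(n^{1/2}\Lambda^{3/4})$.

In $\mathcal D$ we have $\mu_*^{-1}\lesssim(n+\zeta^2)/\Lambda$. If $\zeta\ge(n\Lambda)^{1/4}$, take $t=2n/\zeta$ and $k=0$, which gives $p\lesssim(n\Lambda)^{1/2}(\zeta+n/\zeta)^{1/2}$. Otherwise $\zeta^2\le n$, and we take $t=n^{3/4}\Lambda^{-1/4}$. Both terms of (3) are then $O(n^{7/8}\Lambda^{3/8})$. In each case $p\lesssim\Phi$. ∎

We remark that $F^TD^{-1}F=\frac12A+(LD^{-1}U-\frac14D)$. For $\zeta\ge1$, the proof of (14) therefore goes through with regularity replaced by $LD^{-1}U-\frac14D\le KA$, the constant then depending on $K$. This is condition (ii) of [1]. So (14) for $\zeta\ge1$ also covers the smooth direction-dependent coefficients treated there.

## 5. A SEPARABLE ELLIPTIC PROBLEM

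Write $s(\alpha)=\alpha_1+\dots+\alpha_d$. For integers $w\ge d$ and $\ell$, the *prism of width $w$ and length $\ell$* is

$$\{\alpha\in\mathbb Z^d:\ \alpha_1>\alpha_2>\dots>\alpha_d>\alpha_1-w,\quad 1\le s(\alpha)\le\ell\}.$$

For $d=2$ it is a rectangle turned through $45^\circ$. For a *frequency* $\varphi=2\pi j/w$, with $j$ an integer and $0<\varphi\le1/d$, put

$$V(\alpha)=\prod_{i<k}\sin\tfrac12\varphi(\alpha_i-\alpha_k).$$

This is the Weyl denominator, familiar from the reflection principle for lattice paths [12]. It vanishes on the side walls $\alpha_i=\alpha_{i+1}$ and $\alpha_1-\alpha_d=w$.

Let $\nu_k=\frac12(d+1)-k$. By Vandermonde's formula, $V$ is a combination of plane waves whose wave vectors are the permutations of $\varphi(\nu_1,\dots,\nu_d)$. Hence, for either sign,

$$\sum_iV(\alpha\pm e_i)=d\,g\,V(\alpha),\qquad g=g(\varphi)=\frac1d\sum_k\cos\nu_k\varphi.\tag{15}$$

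Here $g\ge\frac12$, $1-g\asymp\varphi^2$ and $-g'\asymp\varphi$. The function $V$ is non-zero where all $\alpha_i-\alpha_{i+1}=1$. By (15), it then cannot vanish on a whole layer $s=\text{const}$ between the walls.

Suppose the coefficient of an edge depends only on the two layers it joins. Then the vectors $y_{s(\alpha)}V(\alpha)$ form a subspace invariant under $D$, $L$ and $U$. On it, the pencil $(A,C)$ reduces to a tridiagonal pencil in $y$. We scale the reduced matrices on both sides by $D^{-1/2}$ and keep the same letters. Then $C=\beta A+(\delta^2-\frac14)I+LL^T$ with $LL^T$ diagonal, that is,

$$C=\beta A+N,\qquad N=\big(\delta^2-\tfrac14(1-g^2)\big)I+g^2\Xi,\tag{16}$$

where $\Xi$ is diagonal and independent of $g$. If $Ny=\eta Ay$ with $y\neq0$, then $\mu=1/(\beta+\eta)$ is an eigenvalue of the problem on the prism. In the rest of this section $\varphi$ varies continuously.

**Constant coefficients.** Put $\rho=\delta+1/\ell$. *For $\ell$ larger than a constant, the reduced pencil has an eigenvalue $x(\varphi)^2$, continuously differentiable in $\varphi$, such that*

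$$x(\varphi)\asymp\varphi/\rho,\qquad x'(\varphi)\asymp1/\rho\qquad\text{for }\ c_2/\ell\le\varphi\le c_3\sqrt\rho .\tag{17}$$

*The constants are independent of $\ell$ and of $\delta\in[0,\frac12]$.*

In this case $(Ay)_s=y_s-\frac12g(y_{s-1}+y_{s+1})$ with zero end values, and the only non-zero entry of $\Xi$ is $\Xi_{11}=-\frac14$. Try $y_s=\sin(\ell+1-s)\theta$, and put

$$u=1-g\cos\theta,\qquad v=g\sin\theta=(1-u)\tan\theta,\qquad \Theta=(\ell+1)\theta .$$

Then $Ay=uy+\frac12g\sin\Theta\,e_1$. Thus $Ny=\eta Ay$ holds if

$$4\eta u=4\delta^2+g^2-1,\qquad 2\eta\sin\Theta+g\sin(\Theta-\theta)=0 .$$

Since $g^2=(1-u)^2+v^2$, these conditions become

$$\mu=\frac{4u}{(2\delta+u)^2+v^2},\qquad(4\delta^2+v^2-u^2)\sin\Theta=2uv\cos\Theta.\tag{18}$$

The second is satisfied if

$$(\ell+1)\theta=2\pi+\psi,\qquad \psi=\arg\big(4\delta^2+(v+\mathrm iu)^2\big).\tag{19}$$

Regard $u$ and $\theta$ as the independent variables, with $2\pi\le(\ell+1)\theta\le3\pi$ and $0<u\le c\rho$ for a small constant $c$. Then $r=(4\delta^2+v^2)^{1/2}\asymp\rho$, and we may assume $u\le r/10$. It follows that $0<\psi<\pi/2$. The partial derivatives of $\psi$ with respect to $u$ and $v$ are bounded in modulus by

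$$\frac{2|v+\mathrm iu|}{r^2-u^2}\le\frac3r .$$

Since $r\ge v$, in the variables $(u,\theta)$ and for large $\ell$ we obtain

$$|\psi_\theta|\le\frac{3}{\sin\theta\cos\theta}\le\frac4\theta\le\frac2\pi(\ell+1),\qquad|\psi_u|\le\frac6r .$$

So (19) has a unique solution $\theta(u)$ in the stated interval. It is continuously differentiable, and $|\theta'|\lesssim1/(\ell\rho)$.

Along this solution, the logarithmic derivatives with respect to $\ln u$ of $\theta$, of $v$ and of the denominator in (18) are all $O(u/\rho)$. The denominator is $\asymp\rho^2$. For small $c$ we therefore have

$$\mu\asymp u/\rho^2,\qquad d\mu/du\asymp1/\rho^2 .$$

Finally $g=(1-u)/\cos\theta$. Thus $1-g\asymp u$ when $u\ge90/\ell^2$, and

$$-dg/du=(1-v\theta')/\cos\theta\asymp1,$$

because $|v\theta'|\lesssim1/\ell$. Hence $u\asymp\varphi^2$ and $du/d\varphi\asymp\varphi$ on the range in (17), for suitable $c_2$ and $c_3$. With $x=\sqrt\mu$, (17) follows.

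**A discontinuous coefficient.** Now let $d=2$ and let the layers be $s=-\ell,\dots,\ell$. Give the edges below layer 0 the coefficient 1, and those above it the coefficient 2. We call this a *two-material prism*. *Its reduced pencil has an eigenvalue $x(\varphi)^2$, continuously differentiable in $\varphi$, such that*

$$x(\varphi)\asymp\varphi^{1/2},\qquad x'(\varphi)\asymp\varphi^{-1/2}\qquad\text{for }\ \max(3/\ell,\delta^2)\le\varphi\le c_4 .\tag{20}$$

The unscaled diagonal $D_s$ equals 4, 6 and 8 for $s<0$, $s=0$ and $s>0$. The non-zero diagonal entries of $\Xi$ are $-\frac14$, $-\frac1{12}$ and $\frac1{12}$, at $s=-\ell$, $0$ and $1$. With $z_s=y_s/\sqrt{D_s}$ and $z_{\pm(\ell+1)}=0$,

$$(Ay,y)=(1-g)\|y\|^2+2g\sum_s a_{s+1/2}(z_{s+1}-z_s)^2,\tag{21}$$

where $a_{s+1/2}$ is the coefficient between layers $s$ and $s+1$.

Let $\eta$ be the largest eigenvalue of $Ny=\eta Ay$. As a test vector take $z_0=z_1=1$, decreasing linearly to zero over $\lceil1/\varphi\rceil$ layers on each side. Then $(\Xi y,y)=(8-6)/12$. Hence $(Ny,y)\ge\frac16-O(\varphi)$, while $(Ay,y)\lesssim\varphi$. So $\eta\gtrsim1/\varphi$ if $c_4$ is small.

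Now let $y$ be the eigenvector, normalized by $(Ay,y)=1$. By (21), $\|y\|\lesssim1/\varphi$. Also $z_1^2\le\sum_s|z_{s+1}^2-z_s^2|\lesssim\|y\|$, by (21) and the Cauchy–Schwarz inequality. Since $\delta^2\le\varphi$,

$$1/\varphi\lesssim\eta\le\delta^2\|y\|^2+\tfrac1{12}y_1^2\lesssim\|y\|\lesssim1/\varphi .$$

Thus $\eta\asymp\|y\|\asymp1/\varphi$.

The matrix $N-\eta A$ is tridiagonal with non-zero off-diagonal entries. So $\eta$ is simple and depends smoothly on $g$. From (16) and (21),

$$g\,\partial_gN=2N+(\tfrac12-2\delta^2)I,\qquad g\,\partial_gA=A-I .$$

The formula for the derivative of a simple eigenvalue gives

$$g\,\frac{d\eta}{dg}=\eta+\big(\eta+\tfrac12-2\delta^2\big)\|y\|^2\asymp\varphi^{-3}.$$

Therefore $\mu=1/(\beta+\eta)\asymp\varphi$ and $d\mu/d\varphi\asymp1$, which is (20).

## 6. ON THE NECESSARY NUMBER OF ITERATIONS

An *$(M,w,\ell)$-family* consists of $M$ mutually non-adjacent translated prisms with the same $\ell$ and with widths $W,2W,\dots,MW=w$, where $W\ge d$ is an integer. The spectrum of a union of non-adjacent regions is the union of their spectra.

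The reduced pencil depends on the width only through $\varphi$. So all members of a family share the function $x(\varphi)$, and the available frequencies are

$$\varphi=\frac{2\pi}{W}\cdot\frac jq,\qquad1\le q\le M .$$

This set does not depend on $\omega$.

Distinct fractions $j/q$ with $q\le M$ differ by at least $M^{-2}$. The number $f_M$ of them in $(0,1]$ is $\asymp M^2$. By a theorem of Niederreiter [13], the number in any subinterval $I$ is $f_M(|I|+O(1/M))$, and by periodicity the same holds for all real intervals. Consequently:

$(*)$ *Every interval $I\subset(0,1/d]$ with $|I|\ge c_5/w$ contains $\gtrsim Mw|I|$ frequencies of the family, at mutual distances $\gtrsim1/(Mw)$.*

For a family with constant coefficients and large $\ell\ge w$, it follows that $\Sigma$ is $(M,H,X)$-rich with

$$H\asymp\frac1{w\rho},\qquad X\asymp\rho^{-1/2},\qquad\rho=\delta+\frac1\ell .\tag{22}$$

Indeed, take the constant in $H$ large and that in $X$ small. Then $[H,X]$ lies in the range of the function (17). An interval of length $H/2$ in $[H,X]$ has a preimage of length $\gtrsim H\rho$, which by $(*)$ contains at least $5M$ frequencies. Their images are at distances $\gtrsim1/(Mw\rho)\asymp H/M$.

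For a two-material family with $w\le\ell\asymp n$ and $\zeta\le n^{1/2}$, the set $\Sigma$ is $(M,H,X)$-rich with

$$H\asymp w^{-1/2},\qquad X\asymp1 .\tag{23}$$

Here $\delta^2\le1/n$, so with the constants chosen in the same way, $[H,X]$ lies in the range of (20). An interval $[y,y+H/2]\subset[H,X]$ has a preimage of length $\asymp Hy$. By $(*)$ this preimage contains at least $5My/H$ frequencies, whose images are at distances $\gtrsim1/(Mwy)$. Keeping every $\lfloor y/H\rfloor$-th leaves $5M$ points at distances $\gtrsim H/M$.

We must also fit the families into the cube. In the coordinates $(\alpha_1-\alpha_2,\dots,\alpha_{d-1}-\alpha_d,s)$, a prism lies in a box with sides $w,\dots,w,\ell$. All shifts by multiples of $d$ in these coordinates are lattice translations, and the cube contains a box with all sides $\gtrsim n$. Divide this box into five slabs in the $s$ direction. There is then a constant $c_6>0$ such that, for $d\le w\le\ell\le c_6n$, each slab holds at least

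$$(c_6n/w)^{d-1}(c_6n/\ell)$$

prisms, with none adjacent to another in any slab. For $d=2$ a slab can instead hold $c_6n/w$ two-material prisms with a common middle layer.

In the choices below, $w$ is rounded down to a multiple of the number of prisms, and $c_6n$ as a length is rounded down to an integer. Put $M=\lfloor c_7\Lambda\rfloor$. We take $c_7$ so small that $\Lambda\ge c_1M$ and that $W\ge d$ in each family used. The latter is possible because $\Lambda\le n^{1/3}$. We then take $\Lambda_0$ large, so that $M\asymp\Lambda$ and $n\ge\Lambda_0^3$ is large.

**The basic family.** Take $M$ prisms with $\ell=w\approx c_6nM^{-1/d}$. Then $\rho\asymp(\zeta+M^{1/d})/n$, and $X/H\asymp w\sqrt\rho\ge\sqrt w$ is large. By (22) and (4),

$$p\gtrsim Mw\sqrt\rho\asymp n^{1/2}\Lambda^{1-1/d}\,(\zeta+\Lambda^{1/d})^{1/2},\qquad0\le\zeta\le n.\tag{24}$$

This proves part (b) for $\mathcal S_2$. It also gives $p\gtrsim\Phi$ in $\mathcal S_d$ for $\zeta\ge M^{1/d}$, and in $\mathcal D$ for $\zeta\ge n^{1/2}$. Adding further families enlarges the spectrum, so (24) remains true.

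**The class $\mathcal S_d$, $d\ge3$.** Add a family of long thin prisms, with

$$M'=M^2,\qquad w'\approx c_6n/M,\qquad\ell'\approx c_6n .$$

It fits because $M^{d-1}\ge M^2$. Let $\zeta\le M^{1/d}$. By (22), the basic family has $H\asymp1$ and $X\asymp(nM^{-1/d})^{1/2}\gtrsim M$. The new family has

$$H'\asymp\frac{M}{1+\zeta}\lesssim X,\qquad\frac{M'}{H'}\gtrsim M,\qquad X'\asymp\Big(\frac n{1+\zeta}\Big)^{1/2}.$$

Thus (5) gives $p\gtrsim\Lambda\,n^{1/2}(1+\zeta)^{-1/2}\asymp\Phi$.

**The class $\mathcal D$.** Add two families to the basic one. The first consists of $M$ two-material prisms along one line, with $w\approx c_6n/M$ and $\ell\approx c_6n$. The second has constant coefficients, with

$$M'=\lceil(nM)^{1/2}\rceil,\qquad\ell'=w'\approx c_6n/\sqrt{M'} .$$

Each prism with constant coefficients lies on one side of the line. Its eigenvalues are the same whether that constant is 1 or 2.

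Let $\zeta\le n^{1/2}$. By (23), the first family has $M/H\asymp(nM)^{1/2}$ and $X\asymp1$, and $X/H$ is large. For the second, $\rho'\asymp\xi/n$, and (22) gives

$$H'\lesssim1,\qquad M'/H'\gtrsim(nM)^{1/2},\qquad X'\asymp(n/\xi)^{1/2}.$$

Thus (5) gives $p\gtrsim(n\Lambda)^{1/2}(n/\xi)^{1/2}$. This is $\asymp\Phi$, since $\xi\lesssim n^{1/2}$.

None of the regions depends on $\zeta$, and part (b) is proved. ∎

## 7. A COMPARISON WITH CHEBYSHEV ACCELERATION

Given the exact extreme eigenvalues, the Chebyshev method needs $\asymp\sqrt\kappa\,\Lambda$ iterations when $\kappa\ge2$ and $\Lambda\ge1$.

Apply (22) to a single prism, with $M=1$ and $w=\ell\asymp n$. This gives $\kappa\gtrsim(X/H)^2\asymp n(1+\zeta)$. By (9) and (12), that is the worst order of $\kappa$ in $\mathcal S_d$. Adding one two-material prism of width $\asymp n$ and using (23) shows in the same way that the worst order in $\mathcal D$ at $\zeta=1$ is $n^2$.

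For $\Lambda_0\le\Lambda\le h^{-1/3}$ we thus have the following worst-case orders. "Ch" denotes Chebyshev acceleration and "CG" conjugate gradients.

| Class | Ch, $\zeta=1$ | CG, $\zeta=1$ | CG, best $\zeta$ | Best $\zeta$ for CG |
|---|---|---|---|---|
| $\mathcal S_2$ | $h^{-1/2}\Lambda$ | $h^{-1/2}\Lambda^{3/4}$ | $h^{-1/2}\Lambda^{3/4}$ | $0\le\zeta\lesssim\Lambda^{1/2}$ |
| $\mathcal S_d$, $d\ge3$ | $h^{-1/2}\Lambda$ | $h^{-1/2}\Lambda$ | $h^{-1/2}\Lambda^{1-1/(2d)}$ | $\zeta\asymp\Lambda^{1/d}$ |
| $\mathcal D$ | $h^{-1}\Lambda$ | $h^{-7/8}\Lambda^{3/8}$ | $h^{-3/4}\Lambda^{1/2}$ | $\zeta\asymp h^{-1/2}$ |

For $d\ge3$, add the single large prism to the region of Section 6. The resulting problem has both $\kappa\asymp n(1+\zeta)$ and $p\asymp\Phi$. The parameter in $[1,2]$ which minimizes $\kappa$ then has $\zeta\lesssim1$, and it needs $\asymp\Lambda^{1/(2d)}$ times as many iterations as the best one. In every $\mathcal S_d$ the choice

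$$\omega=\frac2{1+h(\ln1/\varepsilon)^{1/d}}$$

attains the optimal worst-case order without any spectral information.

Two limitations should be kept in mind. First, the upper bounds hold for every region, including the unit square, but the extremal regions are disconnected and depend on $h$ and $\varepsilon$. A single prism already gives $p\gtrsim h^{-1/2}(1+\zeta)^{1/2}$ for small $\varepsilon$, by (4) and (22). We have not proved that the powers of $\Lambda$ are sharp on the unit square.

Second, no rounding errors have been considered. Estimates based on removing large eigenvalues can fail in finite precision [14], and this caution applies to our plane bounds for small $\zeta$. The bounds at $\zeta=\Lambda^{1/d}$ in $\mathcal S_d$ and at $\zeta=h^{-1/2}$ in $\mathcal D$ do not remove any large eigenvalues.
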